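# A Short Correctness Proof for Top-Down Hierarchical Sorting in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down causal discovery builds a directed acyclic graph from the roots downward, using regressions and independence tests. Hiremath, Maasch, Gao, Ghosal and Gan state correctness theorems for three such algorithms: a linear sort (LHTS), a nonlinear sort (NHTS) and an edge pruning procedure (ED). We give a short proof of the LHTS theorem at full strength. It replaces their classification of causal paths by the inspection of one noise coefficient. We then show, by examples on three and four vertices, that the other two theorems are false as stated. For these we prove corrected statements: NHTS is correct under an additional hypothesis, and ED is correct after an additional pass.

## 1 Introduction

In an *additive noise model* (ANM), each variable is a function of its parents plus an independent error. Regressing an effect on its causes leaves an independent residual, while a regression in the wrong direction typically does not. This asymmetry can determine the *directed acyclic graph* (DAG) itself, rather than only its Markov equivalence class [11, 12].

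Hiremath et al. [6] use the asymmetry to sort the vertices into layers. Their first theorem (Theorem 3.7 in [6]) says that LHTS recovers these layers in every faithful linear non-Gaussian model. Their proof divides pairs of vertices into four types according to the paths joining them, characterizes the types in six lemmas, and concludes with two inductions over layers. Those lemmas concern regressions on none or all of the mutual ancestors of a pair. The algorithm, however, also tests pairs whose mutual ancestors are only partly known.

**Contributions** Our proof never determines the type of a pair. It rests on one observation: if a residual is independent of its regressor, then the regression slope equals the total causal effect.

- We prove the LHTS theorem under its original hypotheses (Theorem 3.5). One argument covers all three testing stages, including partly known ancestor sets. The only external result used is the classical Darmois–Skitovich theorem on linear forms.
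- We show that the NHTS theorem (Theorem 4.5 in [6]) is false, so it cannot be proved at full strength. We prove it under an explicit extra condition.
- We show that the ED theorem (Theorem 5.2 in [6]) is also false. We prove it for a modified algorithm, with no extra condition.

**Organization** Section 2 fixes notation. Section 3 presents the main result, and Sections 4 and 5 treat NHTS and ED. The proofs are in Appendices A, B and C respectively. The main result needs only Appendix A.

**Related Work** Two lines of work are close to ours: 1) residual tests for ancestry in linear models, and 2) nonlinear ordering and pruning.

DirectLiNGAM [13] finds roots by applying the Darmois–Skitovich theorem to regression residuals. The closest precursor of LHTS is the ancestor search of Maeda and Shimizu [8]. It regresses out known common ancestors, and is justified by computing residuals in four graphical cases. Cai, Gao and Hara [1] state that rule for partly discovered ancestor sets and give generic guarantees when some errors are Gaussian. The idea that residual independence certifies an adjusted slope as a causal effect appears in Entner, Hoyer and Spirtes [4], and we do not claim it. Our contribution is to apply it in both directions at once, which removes the graphical cases from the justification of the algorithm's decisions.

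In nonlinear models, omitting a mediator typically destroys the additive noise structure [2]. NHTS needs this to happen always. Hiremath, Ghosal and Gan [5] observe that NHTS cannot handle linear mechanisms, whereas our counterexample lies inside the nonlinear class. Our extra condition is similar in spirit to the residual faithfulness of Maeda and Shimizu [9]. Our repair of ED is the shrinking step of Margaritis and Thrun [10].

## 2 Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,d\}$, with a random variable $x_j$ at each vertex $j$. Write $\mathrm{Pa}(j)$, $\mathrm{An}(j)$ and $\mathrm{De}(j)$ for the parents, proper ancestors and proper descendants of $j$, and put $\mathrm{An}[j]=\mathrm{An}(j)\cup\{j\}$. A *root* is a vertex without parents. Two vertices are *unrelated* if neither is an ancestor of the other.

**Definition 2.1 (Topological Orderings).** A topological order lists every vertex after its parents. The *hierarchical sort* $\pi_L$ assigns to $j$ the length of a longest directed path ending at $j$. Its level sets are the *layers*.

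We number the vertices in a topological order. The sorting algorithms do not know this numbering.

**Definition 2.2 (ANMs).** An ANM on $G$ is a system $x_j=f_j(x_{\mathrm{Pa}(j)})+\varepsilon_j$, $j\in V$, with mutually independent errors $\varepsilon_j$.

A path is *active* given $Z$ if its non-colliders lie outside $Z$ and each of its colliders lies in $Z$ or has a descendant there. As in [6], we assume *faithfulness* throughout: variables joined by a path that is active given $Z$ are dependent given $x_Z$. Since $x_j$ is a function of the errors indexed by $\mathrm{An}[j]$, it follows that

$$x_i\perp\!\!\!\perp x_j\iff \mathrm{An}[i]\cap\mathrm{An}[j]=\emptyset. \tag{1}$$

Also as in [6], an algorithm is *asymptotically correct* if it is correct when its regressions and independence tests are exact. For fixed $d$, only finitely many distinct tests can arise. If each sample test gives the exact answer with probability tending to one, a union bound shows that the sample output is correct with probability tending to one.

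## 3 Linear Setting

A *linear non-Gaussian acyclic model* (LiNGAM) is an ANM with linear mechanisms and non-Gaussian errors, where constants count as Gaussian. We center the errors, which have finite variance as least squares requires. Repeated substitution gives

$$x_j=\varepsilon_j+\sum_{k\in\mathrm{Pa}(j)}b_{jk}x_k=\varepsilon_j+\sum_{k\in\mathrm{An}(j)}a_{jk}\varepsilon_k. \tag{2}$$

The number $a_{jk}$ is the *total effect* of $k$ on $j$. Set $a_{jk}=0$ for $k\notin\mathrm{An}[j]$.

**Identifiability** Non-Gaussianity enters only through the following theorem, which also underlies [8, 12, 13].

**Theorem 3.1 (Darmois [3], Skitovich [14]).** *Let $\varepsilon_1,\dots,\varepsilon_d$ be independent real random variables. If $\sum_k\alpha_k\varepsilon_k$ and $\sum_k\beta_k\varepsilon_k$ are independent, then $\alpha_k\beta_k=0$ for every non-Gaussian $\varepsilon_k$.*

**Ancestral Relations and Total Effects** Faithfulness enters only through the next lemma (proof in Appendix A.1).

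**Lemma 3.2 (Total Effects).** *For $i\ne j$, we have $i\in\mathrm{An}(j)$ if and only if $a_{ji}\ne0$.*

Every decision of LHTS comes from the following test. Given a pair $i\ne j$ and a set $K\subseteq V\setminus\{i,j\}$, let $u$ and $v$ be the least-squares residuals of $x_i$ and $x_j$ on $x_K$. Put

$$c=\frac{\mathrm{Cov}(u,v)}{\mathrm{Var}(u)},\qquad c'=\frac{\mathrm{Cov}(u,v)}{\mathrm{Var}(v)},$$

and consider the two statements

$$T_{ij}:\ v-cu\perp\!\!\!\perp u,\qquad\qquad T_{ji}:\ u-c'v\perp\!\!\!\perp v.$$

The *verdict* is "unrelated" if both hold, "$i\in\mathrm{An}(j)$" if only $T_{ij}$ holds, and "$j\in\mathrm{An}(i)$" if only $T_{ji}$ holds. If neither holds, there is no verdict.

Adjusting for some mutual ancestors never produces a false verdict, and adjusting for all of them always produces a verdict (proofs in Appendices A.2 and A.3).

**Lemma 3.3 (Soundness).** *If $K\subseteq\mathrm{An}(i)\cap\mathrm{An}(j)$, then any verdict is true.*

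**Lemma 3.4 (Progress).** *If $K=\mathrm{An}(i)\cap\mathrm{An}(j)$, then there is a verdict.*

**Linear Hierarchical Topological Sort** In this notation, the algorithm of [6] reads as follows.

> **Algorithm 1: LHTS [6]**
>
> **Stage 1.** Record "unrelated" for each pair with $x_i\perp\!\!\!\perp x_j$.
>
> **Stage 2.** Test each undecided pair with $K=\emptyset$, and record any verdict of ancestry.
>
> **Stage 3.** While undecided pairs remain, sweep through them. Test each with $K$ equal to its recorded mutual ancestors, and record any verdict.
>
> **Stage 4.** For $t=0,1,\dots$, let layer $t$ consist of the remaining vertices with no remaining recorded ancestor, and remove that layer.

The Stage 3 test is the one defined in Lemmas 3.4 and 3.6 of [6], where $u,v$ are written $x_i^M,x_j^M$ (the pseudocode there drops the superscripts). That paper projects out the ancestors by successive univariate regressions in arbitrary order. We read this as Gram–Schmidt, in which each regressor is also removed from the regressors not yet used. This makes the result an order-independent projection, as its proofs require.

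Our main result is Theorem 3.7 of [6], together with a bound on the number of sweeps (proof in Appendix A.4).

**Theorem 3.5.** *For every faithful LiNGAM, Algorithm 1 asymptotically returns the hierarchical sort of $G$. In whatever order the pairs are visited, Stage 3 makes at most $d-1$ sweeps, so the algorithm uses $O(d^3)$ independence tests.*

## 4 Nonlinear Setting

For nonlinear mechanisms, [6] assumes faithfulness and the identifiability condition of [7, 11], which we recall in Appendix B.1. We take the variables to be integrable and write $R(j\mid T)=x_j-\mathbb E[x_j\mid x_T]$.

**Nonlinear Topological Sort** We state Stages 2 and 3 as specified by Lemmas 4.3 and 4.4 of [6]. The pseudocode there prints a dependence sign in the second test of Stage 2. Our counterexample does not depend on how these two stages are read.

> **Algorithm 2: NHTS [6]**
>
> **Stage 1.** Put in layer 0 each vertex that is independent of every other vertex.
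>
> **Stage 2.** For each ordered dependent pair $(i,j)$, let $P_{ij}=\{k: x_k\perp\!\!\!\perp x_i,\ x_k\not\perp\!\!\!\perp x_j\}$. Write $i\Rightarrow j$ if $x_i\perp\!\!\!\perp R(j\mid\{i\})$ or $x_i\perp\!\!\!\perp R(j\mid\{i\}\cup P_{ij})$. Let $W=\{i: i\Rightarrow j\text{ for some }j\}$.
>
> **Stage 3.** Put $i\in W$ in layer 0 if no $j$ has $j\Rightarrow i$, and every $j\in W\setminus\{i\}$ satisfies one of: (a) $x_i\perp\!\!\!\perp x_j$; (b) $i\Rightarrow j$; (c) $x_j\not\perp\!\!\!\perp x_k\mid x_i$ for some $k$ with $i\Rightarrow k$.
>
> **Stage 4.** For $t=1,\dots,d-1$, let $S$ be the union of the earlier layers. Put $j\notin S$ in layer $t$ if $R(j\mid S)\perp\!\!\!\perp x_s$ for every $s\in S$.

The proof in [6] asserts that omitting an ancestor in Stage 4 always leaves a dependent residual. The following model shows that it need not (proof in Appendix B.2).

**Proposition 4.1.** *Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard Gaussians, and let*

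$$x_1=\varepsilon_1,\qquad x_2=x_1^2+\varepsilon_2,\qquad x_3=x_1^2+(x_2-x_1^2)^2+\varepsilon_3.$$

*This nonlinear ANM is faithful and satisfies the identifiability condition, but Algorithm 2 does not return its hierarchical sort.*

The principle that a misspecified regression fails its test must therefore be assumed.

**Condition 4.2.** Whenever a regression of $x_j$ on $x_T$ passes its test in Algorithm 2, no tested regressor is a descendant of $j$ or is dependent on a parent of $j$ outside $T$. The tested regressors are $x_i$ in Stage 2 and all of $x_S$ in Stage 4.

With this hypothesis we obtain a weaker statement than the one in [6] (proof in Appendix B.3).

**Theorem 4.3.** *For every faithful ANM satisfying Condition 4.2, Algorithm 2 asymptotically returns the hierarchical sort of $G$.*

## 5 Edge Discovery

ED is given a topological order $1,\dots,d$ and builds estimated parent sets $Q_j$.

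> **Algorithm 3: ED [6]**
>
> Start with every $Q_j$ empty. For $j=2,\dots,d$, and for $i=j-1,\dots,1$, add $i$ to $Q_j$ if $x_i\not\perp\!\!\!\perp x_j\mid x_{Q_i\cup Q_j}$.

Conditioning on a parent that has been found can open a path through a parent that has not (proof in Appendix C.1).

**Proposition 5.1.** *Let $G$ have edges $1\to3$, $2\to3$, $3\to4$ and $1\to4$. For every faithful ANM on $G$, Algorithm 3 with the order $1,2,3,4$ returns the false edge $2\to4$.*

One more test per returned edge removes all such errors (proof in Appendix C.2).

**Theorem 5.2.** *For every faithful ANM and every topological order, the output of Algorithm 3 asymptotically satisfies*

$$\mathrm{Pa}(j)=\{i\in Q_j:\ x_i\not\perp\!\!\!\perp x_j\mid x_{Q_j\setminus\{i\}}\}\qquad\text{for all }j.$$

**Discussion** The linear and nonlinear sorts differ in what an independent residual certifies. Independent linear forms cannot share a non-Gaussian error, so a passed test identifies a total effect. A nonlinear mechanism can instead isolate the error of a mediator, as in Proposition 4.1, and hide the mediator from the test. We leave open which natural families of nonlinear mechanisms satisfy Condition 4.2.

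## References

[1] M. Cai, P. Gao and H. Hara. Learning linear acyclic causal model including Gaussian noise using ancestral relationships. arXiv:2409.00417, 2024.

[2] R. Cai, J. Qiao, K. Zhang, Z. Zhang and Z. Hao. Causal discovery with cascade nonlinear additive noise models. arXiv:1905.09442, 2019.

[3] G. Darmois. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique* 21:2–8, 1953.

[4] D. Entner, P. O. Hoyer and P. Spirtes. Statistical test for consistent estimation of causal effects in linear non-Gaussian models. *AISTATS*, PMLR 22:364–372, 2012.

[5] S. Hiremath, P. Ghosal and K. Gan. LoSAM: Local search in additive noise models with mixed mechanisms and general noise for global causal discovery. *UAI*, 2025. arXiv:2410.11759.

[6] S. Hiremath, J. Maasch, M. Gao, P. Ghosal and K. Gan. Hybrid top-down global causal discovery with local search for linear and nonlinear additive noise models. *NeurIPS*, 2024. arXiv:2405.14496.

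[7] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

[8] T. N. Maeda and S. Shimizu. Causal discovery of linear non-Gaussian acyclic models in the presence of latent confounders. arXiv:2001.04197, 2020.

[9] T. N. Maeda and S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.

[10] D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *NIPS*, 1999.

[11] J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15:2009–2053, 2014.

[12] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7:2003–2030, 2006.

[13] S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12:1225–1248, 2011.

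[14] V. P. Skitovich. On a property of the normal distribution. *Doklady Akademii Nauk SSSR* 89:217–219, 1953.

[15] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

## Appendix

## A Proofs for LHTS

### A.1 Proof of Lemma 3.2

If $i\notin\mathrm{An}(j)$, then $a_{ji}=0$ by definition. Suppose that $i\in\mathrm{An}(j)$ and $a_{ji}=0$. By (2), $\varepsilon_i$ is independent of $(x_j,x_{\mathrm{An}(i)})$, and $x_i$ is a function of $\varepsilon_i$ and $x_{\mathrm{An}(i)}$. Hence $x_i\perp\!\!\!\perp x_j\mid x_{\mathrm{An}(i)}$. This contradicts faithfulness, because a directed path from $i$ to $j$ is active given $\mathrm{An}(i)$. ∎

### A.2 Proof of Lemma 3.3

Since $K\subseteq\mathrm{An}(i)$, no variable in $x_K$ involves $\varepsilon_i$. So $\varepsilon_i$ has coefficient $1$ in $u$ and coefficient $a_{ji}-c$ in $v-cu$. By Theorem 3.1, and by symmetry,

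$$T_{ij}\implies c=a_{ji},\qquad\qquad T_{ji}\implies c'=a_{ij}.$$

If both statements hold, then $cc'=a_{ji}a_{ij}=0$ by acyclicity. Thus $\mathrm{Cov}(u,v)=0$, so $a_{ji}=c=0$ and $a_{ij}=c'=0$. By Lemma 3.2, the pair is unrelated.

If only one holds, say $T_{ij}$, then $\mathrm{Cov}(u,v)\ne0$, since otherwise both statements would read $u\perp\!\!\!\perp v$. Thus $a_{ji}=c\ne0$, and $i\in\mathrm{An}(j)$. ∎

### A.3 Proof of Lemma 3.4

Assume $i<j$. We show that $T_{ij}$ holds. The set $K$ contains the ancestors of its members, so by the two expressions in (2), $x_K$ and $\varepsilon_K$ have the same linear span. The errors are orthogonal, so $u$ and $v$ are obtained from the expansions of $x_i$ and $x_j$ by deleting the errors indexed by $K$.

If $i\notin\mathrm{An}(j)$, then $u$ and $v$ share no error, so they are independent and $c=0$. If $i\in\mathrm{An}(j)$, then $K=\mathrm{An}(i)$ and $u=\varepsilon_i$, so $c=a_{ji}$ and $v-cu$ does not involve $\varepsilon_i$. In either case $v-cu\perp\!\!\!\perp u$. ∎

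### A.4 Proof of Correctness for Linear Hierarchical Topological Sort (Theorem 3.5)

Every record is the verdict of a test whose set $K$ consists of previously recorded mutual ancestors. This includes Stage 1, since $x_i\perp\!\!\!\perp x_j$ gives the verdict "unrelated" with $K=\emptyset$. By Lemma 3.3 there can be no first false record, so every record is true.

At the start of a sweep, let $i$ be the smallest vertex belonging to an undecided pair. Its ancestors are smaller, so all their pairs are decided. Hence every undecided pair $\{i,j\}$ is tested with $K=\mathrm{An}(i)\cap\mathrm{An}(j)$, and is decided in this sweep by Lemma 3.4. The smallest such vertex therefore increases with each sweep, and all pairs are decided after at most $d-1$ sweeps. Each sweep, like Stages 1 and 2, uses $O(d^2)$ tests.

Stage 4 thus receives the true ancestor relation. Among the vertices with $\pi_L\ge t$, those with no ancestor in that set are exactly those with $\pi_L=t$. So it removes the true layers in turn. ∎

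## B Assumptions and Proofs for NHTS

### B.1 Identifiability in the Nonlinear Setting

Consider an edge $i\to j$ and a set $S$ with $\mathrm{Pa}(j)\setminus\{i\}\subseteq S\subseteq V\setminus(\mathrm{De}(j)\cup\{i,j\})$. For a fixed value of $x_S$, let $f(x)$ be $f_j$ as a function of $x_i=x$. Let $\xi(x)$ be the conditional log-density of $x_i$, and let $\nu$ be the log-density of $\varepsilon_j$, with its derivatives evaluated at $y-f(x)$.

The condition of [7, 11] requires each mechanism to be nonconstant in each argument. It also requires, for every such edge and set, a value of $x_S$ with positive density for which

$$\xi'''=\xi''\Big(\frac{f''}{f'}-\frac{\nu'''f'}{\nu''}\Big)-2\nu''f''f'+\nu'f'''+\frac{\nu'\nu'''f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'} \tag{3}$$

fails at some $(x,y)$ with $\nu''f'\ne0$.

### B.2 Proof of Proposition 4.1

The graph is complete, with layers $\{1\},\{2\},\{3\}$. The joint density $p$ is smooth and positive.

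*Identifiability.* For standard Gaussian errors, (3) becomes

$$\xi'''=\xi''\frac{f''}{f'}+2f''f'-(y-f)\Big(f'''-\frac{(f'')^2}{f'}\Big).$$

Only the last term involves $y$, so (3) can hold throughout only if $f'f'''=(f'')^2$ wherever $f'\ne0$. In our model, each $f$ is a monic polynomial of degree $m\in\{2,4\}$. The coefficients of $x^{2m-4}$ on the two sides are $m^2(m-1)(m-2)$ and $m^2(m-1)^2$, which differ.

*Faithfulness.* No two variables are independent, because $\mathbb E[x_2\mid x_1]=x_1^2$, $\mathbb E[x_3\mid x_1]=x_1^2+1$ and $\mathrm{Cov}(x_2,x_3)=2$. If two were independent given the third, the corresponding mixed second derivative of $\log p$ would vanish identically. This is impossible, since

$$\partial_1\partial_2\partial_3\log p=\partial_1\partial_2f_3=-4x_1.$$

*Failure.* If layer 0 of the output is not $\{1\}$, the output is already wrong. Otherwise Stage 4 starts with $S=\{1\}$. The residual $R(3\mid\{1\})=\varepsilon_2^2-1+\varepsilon_3$ is independent of $x_1$, so vertex 3 is put in layer 1 instead of layer 2. ∎

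### B.3 Proof of Theorem 4.3

By (1), Stage 1 selects exactly the isolated vertices, and the vertices dependent on a root $r$ are exactly its descendants. Condition 4.2 therefore rules out $j\Rightarrow r$ for every $j$. We also use the following fact: if $T\supseteq\mathrm{Pa}(j)$ contains neither $j$ nor a descendant of $j$, then $R(j\mid T)=\varepsilon_j-\mathbb E\varepsilon_j$, which is independent of $x_T$.

*Stage 3 accepts every non-isolated root $r$.* Take any $j\in\mathrm{De}(r)$, and let $k$ be the smallest vertex of $\mathrm{De}(r)\cap\mathrm{An}[j]$. By minimality, the parents of $k$ other than $r$ are not descendants of $r$, so they lie in $P_{rk}$. The set $P_{rk}$ contains no descendant of $r$, and so none of $k$. The fact above gives $r\Rightarrow k$, and in particular $r\in W$. If $k=j$, then (b) holds. Otherwise a directed path from $k$ to $j$ is active given $r$, and (c) holds. Every non-descendant of $r$ satisfies (a).

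*Stage 3 rejects every non-root $i\in W$.* Let $r$ be a root ancestor of $i$. Then $r\in W$, and (a) and (b) fail for $j=r$. Suppose $i\Rightarrow k$. Condition 4.2 gives $k\notin\mathrm{An}[i]$. Each parent of $k$ other than $i$ is independent of $x_i$, either because it lies in $P_{ik}$ or by Condition 4.2. By (1), $x_k$ is therefore a function of $x_i$ and of errors indexed outside $\mathrm{An}[i]$. Those errors are independent of $(x_r,x_i)$, so $x_r\perp\!\!\!\perp x_k\mid x_i$. Thus (c) fails too.

*Stage 4 finds the remaining layers.* Suppose that $S=\{s:\pi_L(s)<t\}$ and $j\notin S$. If $\pi_L(j)=t$, then $j$ passes by the fact above. If $\pi_L(j)>t$, then $j$ has a parent outside $S$. That parent is dependent on one of its root ancestors, which lies in $S$, so $j$ fails by Condition 4.2. Induction on $t$ completes the proof. ∎

## C Proofs for ED

### C.1 Proof of Proposition 5.1

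Since $x_1\perp\!\!\!\perp x_2$, we have $Q_2=\emptyset$. For $j=4$, the algorithm first adds the true parent 3. It then tests $x_2$ and $x_4$ given $x_3$ alone. The path $2\to3\leftarrow1\to4$ is active given $\{3\}$, so by faithfulness vertex 2 is added to $Q_4$. ∎

Faithful models on this graph exist: almost every linear Gaussian model is faithful [15, Theorem 3.2]. The conditioning set prescribed for this pair by Lemma 5.1 of [6] is also $\{3\}$, so the example refutes that lemma as well.

### C.2 Proof of Theorem 5.2

By faithfulness, adjacent variables are dependent given any set of other variables. Hence $\mathrm{Pa}(j)\subseteq Q_j$, and every parent belongs to the displayed set.

Now let $i\in Q_j\setminus\mathrm{Pa}(j)$. Then $Q_j\setminus\{i\}\supseteq\mathrm{Pa}(j)$, so $x_j$ is a function of $x_{Q_j\setminus\{i\}}$ and $\varepsilon_j$. All members of $Q_j$ precede $j$, so $\varepsilon_j\perp\!\!\!\perp x_{Q_j}$. Hence $x_i\perp\!\!\!\perp x_j\mid x_{Q_j\setminus\{i\}}$, and $i$ is excluded. ∎
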